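# How much can adaptive expert allocation save in the analytic hierarchy process?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Analytic hierarchy process (AHP); Ranking and selection (R&S); Adaptivity gap; Log-concavity

## Abstract

In the best-only version of the analytic hierarchy process (AHP), each expert names the best design under one criterion, and the local priorities have Dirichlet priors. We ask how many experts sequential allocation can save over a panel that is fixed before any answer is received. Policies are compared by their prior probability of correct selection, in the limit of large budgets. Suppose that all Dirichlet parameters are at least one, and that either the prior treats the designs symmetrically or there are two designs. We prove that an explicit static allocation needs at most $4/\pi\approx1.273$ times as many experts as the optimal dynamic policy, for any number of designs, any number of criteria and any weights. The constant is best possible under these assumptions. For the flat prior, the worst-case ratio is exactly $32/(3\pi^2)\approx1.081$ with two designs, and it tends to $32/(9\pi)\approx1.132$ as the number $K$ of designs grows. Allocation proportional to the weights achieves the first of these constants, but its worst-case ratio grows like $\sqrt{2\ln K/(9\pi)}$.

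## 1. Introduction

The analytic hierarchy process (AHP) ranks a finite set of designs by combining their local priorities under several weighted criteria (Saaty, 1980). The local priorities come from experts, whose time is costly. Deciding how many experts should examine each criterion is therefore a ranking and selection (R&S) problem (Huang et al., 2015).

Xiao et al. (2024) replace pairwise comparison matrices by a Dirichlet-multinomial model in which each expert only names the best design under one criterion. They formulate expert allocation as a dynamic program and approximate its solution by a knowledge gradient policy, AHP-KG. Because waiting for human experts is slow, they also give an asynchronous version, AHP-AKG, which runs several evaluations at a time. In their experiments both policies outperform allocation proportional to the weights (PTW).

In this study, we ask what is lost by not waiting at all. If the whole panel is invited at once, how much larger must it be to match the exact solution of the dynamic program?

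Related problems suggest that the loss could be large. In classical R&S, an equal split gives the two leading alternatives a fraction $2/K$ of the budget, whereas an adaptive procedure gives them almost all of it (Komiyama et al., 2021). In stratified sampling, adaptive rules learn the allocation of Neyman (1934), as in Étoré and Jourdain (2010). With arbitrary variances, a single-stage design already loses a factor of two with two groups (Zhao, 2023).

Other studies compare static and adaptive designs in particular settings. For two Bernoulli populations, Hardwick and Stout (1996) compute the optimal fixed and sequential designs for Bayesian estimation, and Azriel et al. (2012) find the balanced design nearly optimal for testing. Wang et al. (2024) and Imbens et al. (2025) determine whether uniform sampling can be dominated in error exponent. To our knowledge, no bound that is independent of the size of the hierarchy is known for the expert allocation problem.

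The contributions of this study are threefold. All concern the Bayesian objective of Xiao et al. (2024) at large budgets, with Dirichlet parameters at least one and with either a symmetric prior or two designs. First, we give a static allocation that needs at most $4/\pi$ times the budget of the optimal dynamic policy, and we show that this constant is sharp. Hence no policy, including AHP-KG and AHP-AKG, saves more than 21.5% of the experts. Second, for the flat prior we find the exact worst case for two designs and its limit for many designs. Third, for the flat prior we find the growth of the worst-case loss of PTW, including the leading constant.

The reason for the bound is geometric. Errors come from near ties, and a static panel is handicapped only because it does not know the variance of each criterion at the tie. The prior conditioned on a tie is log-concave, and the variance is a concave function of the priorities. A reverse Hölder inequality of the type due to Berwald (1947) and Borell (1973) then limits how uncertain the variance can be.

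Section 2 formulates the problem. Section 3 presents the static policy, and Section 4 treats the flat prior. Section 5 gives numerical values, and Section 6 concludes.

## 2. Problem formulation

We use the following notation.

| Symbol | Meaning |
|---|---|
| $K\ge2$, $L\ge1$ | the numbers of designs and criteria |
| $N$, $n_l$ | the budget, and the number of experts given to criterion $l$ |
| $w_l$ | the weight of criterion $l$, with $w_l>0$ and $\sum_l w_l=1$ |
| $p_{k,l}$ | the local priority of design $k$ under criterion $l$; $\boldsymbol p_l=(p_{1,l},\dots,p_{K,l})$ |
| $g_k=\sum_l w_lp_{k,l}$ | the global priority of design $k$ |
| $\boldsymbol x$ | a vector of positive budget shares that sum to one |

**Assumption 1.** An expert assigned to criterion $l$ votes for design $k$ with probability $p_{k,l}$. Given the priorities and the assignments, votes are independent.

**Assumption 2.** The weights are known.

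**Assumption 3.** The vectors $\boldsymbol p_l\sim Dir(\alpha_{1,l},\dots,\alpha_{K,l})$ are independent, and every $\alpha_{k,l}\ge1$.

**Assumption 4.** Either $K=2$, or $\alpha_{1,l}=\dots=\alpha_{K,l}$ for each $l$.

The *flat prior* has every $\alpha_{k,l}=1$. Xiao et al. (2024) use it in their case study and in five of their six scenarios. Under Assumption 3 the joint prior density $\nu$ is bounded and log-concave.

### 2.1. Model formulation

A policy assigns $N$ experts one at a time, using earlier votes and possibly randomization, and then selects a design. Policies with parallel workers are special cases. The *error* of a policy is the prior probability that the selected design does not maximize $g_k$. It equals $1-E[PCS_N]$ in the notation of Xiao et al. (2024).

A policy is *static* if the counts $n_l$ are fixed in advance. We consider three errors:

- $R_N^*$ is the smallest error of any policy.
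- $R_N^{s}$ is the smallest error of any static policy.
- $R_N(\boldsymbol x)$ is the error when $n_l=x_lN+O(1)$ and the design with the largest posterior mean $\hat g_k$ is selected.

The first two allow any selection rule. PTW is the static policy with $\boldsymbol x=\boldsymbol w$.

### 2.2. Dynamic and static allocation

Let $F_{ij}$ be the set of positive priority matrices with $g_i=g_j>g_k$ for all $k\ne i,j$. On $F_{ij}$ define the measure

$$\mu_{ij}(dq)=\nu(q)\,dS(q)/\|\nabla(g_i-g_j)\|.$$

Here $dS$ is surface measure, and the gradient is taken within the product of simplices. Let $Q=\mu_{12}/\mu_{12}(F_{12})$. This is the prior conditioned on designs 1 and 2 being tied for first place. By Assumption 4, all pairs of designs are equivalent.

Score a vote as $+1$ for design 1, $-1$ for design 2 and $0$ otherwise. Under criterion $l$ the score has variance

$$\sigma_l^2=p_{1,l}+p_{2,l}-(p_{1,l}-p_{2,l})^2. \tag{1}$$

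Define

$$A=\sum_l w_lE_Q\sigma_l,\qquad B(\boldsymbol x)=E_Q\Big(\sum_l \frac{w_l^2\sigma_l^2}{x_l}\Big)^{1/2},\qquad \kappa=\sqrt{\tfrac2\pi}\binom K2\mu_{12}(F_{12}).$$

**Proposition 1.** *Under Assumptions 1–4, as $N\to\infty$,*

$$\sqrt N R_N^*\to\kappa A,\qquad \sqrt N R_N(\boldsymbol x)\to\kappa B(\boldsymbol x),\qquad \sqrt N R_N^{s}\to\kappa\inf_{\boldsymbol x}B(\boldsymbol x).$$

**Proof.** See Appendix A.

Proposition 1 is a tool, and we claim no novelty for its method. The localization at ties follows Komiyama et al. (2021). The lower bound uses a direction that makes all experiments equally informative, as in Adusumilli (2022) and Armstrong (2022).

If an error is asymptotic to $r/\sqrt N$, the budget needed to reach error $\delta$ is asymptotic to $r^2/\delta^2$. As $\delta\to0$, the budget of a static policy divided by that of the optimal dynamic policy therefore converges. The limits for the shares $\boldsymbol x$ and for the best static policy are

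$$\rho(\boldsymbol x)=\frac{B(\boldsymbol x)^2}{A^2},\qquad \rho^*=\inf_{\boldsymbol x}\rho(\boldsymbol x).$$

We call $\rho^*$ the *adaptivity gap*.

## 3. The static policy of AHP

### 3.1. Derivation

Consider the shares

$$x_l^\circ=\frac{w_l\sqrt{E_Q\sigma_l^2}}{\sum_j w_j\sqrt{E_Q\sigma_j^2}}. \tag{2}$$

Using prior expected variances in Neyman's formula is a classical idea (see Ericson, 1965). In (2) the expectation is conditional on a tie for first place. Jensen's inequality gives

$$\rho(\boldsymbol x^\circ)\le\left(\frac{\sum_l w_l\sqrt{E_Q\sigma_l^2}}{\sum_l w_lE_Q\sigma_l}\right)^2,\qquad \rho(\boldsymbol w)\le\frac{\sum_l w_lE_Q\sigma_l^2}{\big(\sum_l w_lE_Q\sigma_l\big)^2}. \tag{3}$$

To bound these ratios we use a known comparison with the exponential distribution (Barlow & Proschan, 1975). Throughout, $c_0=\Gamma(5/2)=3\sqrt\pi/4$.

**Proposition 2.** *Let $X>0$ have mean $m$ and a log-concave survival function, and let $X'$ be an independent copy. Then*

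$$E\sqrt X\ge\tfrac{\sqrt\pi}{2}\sqrt m,\qquad E\sqrt{X+X'}\ge c_0\sqrt m.$$

**Proof.** Put $D(t)=P(X>t)-e^{-t/m}$. The function $\ln P(X>t)+t/m$ is concave and vanishes at zero. Hence $D$ is nonnegative up to some point and nonpositive afterwards. Since $\int_0^\infty D=0$, we have $\int_0^\infty\varphi'D\ge0$ for every increasing concave $\varphi$. Thus $E\varphi(X)$ does not increase when $X$ is replaced by an exponential variable with mean $m$. Taking $\varphi(t)=\sqrt t$ gives the first claim. Replacing $X$ and $X'$ in turn, with $\varphi(t)=\sqrt{t+c}$, gives the second. ■

**Theorem 1.** *Under Assumptions 1–4, for all $K$, $L$ and $\boldsymbol w$,*

$$\rho^*\le\rho(\boldsymbol x^\circ)\le 4/\pi .$$

**Proof.** The set $F_{12}$ is convex, so $Q$ is log-concave. By (1), $\sigma_l^2$ is concave and positive on $F_{12}$, so $\{(p,t):p\in F_{12},\ \sigma_l^2(p)>t\}$ is convex. Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $t\mapsto Q(\sigma_l^2>t)$ is log-concave. Proposition 2 gives $E_Q\sigma_l\ge\frac{\sqrt\pi}{2}\sqrt{E_Q\sigma_l^2}$ for every $l$, and (3) completes the proof. ■

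### 3.2. One-round evaluation procedure

The shares (2) depend only on the prior and the weights. They can be estimated without experts, by simulating the prior and retaining the draws whose two leaders are nearly tied. High accuracy is unnecessary, because $x_l\ge(1-\varepsilon)x_l^\circ$ for all $l$ implies $\rho(\boldsymbol x)\le\rho(\boldsymbol x^\circ)/(1-\varepsilon)$.

> **Algorithm 1.** Static policy.
>
> **INPUT:** The budget $N$, the weights and the prior parameters.
>
> 1. Compute $\boldsymbol x^\circ$ from (2), and round $N\boldsymbol x^\circ$ to counts that sum to $N$.
> 2. Invite all experts at once and collect their votes.
> 3. Select the design with the largest posterior mean global priority.

Fix a hierarchy and a prior satisfying Assumptions 1–4, and fix $\varepsilon>0$. By Proposition 1 and Theorem 1, for all large $N$, Algorithm 1 with $\lceil(4/\pi+\varepsilon)N\rceil$ experts has a smaller error than every policy with $N$ experts.

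### 3.3. Sharpness

Neither a different static allocation nor a different selection rule can improve the constant.

**Theorem 2.** *The supremum of $\rho^*$ over all problems with $K=2$ that satisfy Assumptions 1–3 is $4/\pi$.*

**Proof.** See Appendix B.

## 4. The flat prior

### 4.1. The best static policy

For the flat prior, let $\bar\rho_K$ be the supremum of $\rho^*$ over all $L$ and $\boldsymbol w$. Let $\gamma_K=E\sigma_1^2/(E\sigma_1)^2$, where the expectations are under the unconditioned flat prior.

**Theorem 3.** *Under Assumptions 1 and 2 and the flat prior, $\gamma_K\le\bar\rho_K\le4/\pi$ for every $K$. Moreover,*

$$\bar\rho_2=\frac{32}{3\pi^2},\qquad \lim_{K\to\infty}\bar\rho_K=\frac{32}{9\pi}.$$

*Both equalities also hold with $\rho(\boldsymbol x^\circ)$ in place of $\rho^*$.*

**Proof.** See Appendix C.

The limit is the value of $EY/(E\sqrt Y)^2$ when $Y$ is a sum of two independent exponential variables, one for each leader. The difficulty is uniformity in the weights. A tie for first place is a rare event, and conditioning on it can change the priorities under heavy criteria completely. We show that the two leaders nevertheless behave almost independently on average over the criteria.

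### 4.2. Allocation proportional to the weights

For the flat prior, let $\bar\rho_K^{PTW}$ be the supremum of $\rho(\boldsymbol w)$ over all $L$ and $\boldsymbol w$.

**Theorem 4.** *Under Assumptions 1 and 2 and the flat prior,*

$$\bar\rho_2^{PTW}=\frac{32}{3\pi^2},\qquad \bar\rho_K^{PTW}\sim\sqrt{\frac{2\ln K}{9\pi}}\quad(K\to\infty).$$

**Proof.** See Appendix D.

Thus the conditioning in (2) is essential. Without it, (2) reduces to PTW under the flat prior, and the loss is unbounded. Among many designs, the leaders tend to be exceptional under the heaviest criterion, which raises its variance by a factor of up to about $\ln K$. A static policy can anticipate this effect without seeing any vote.

## 5. Numerical illustration

The values below are calculated from the theorems and involve no simulation. The largest saving of a dynamic policy over the best static policy is one minus the reciprocal of the worst-case gap.

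For $K=3$, the pair $(s,d)=(p_{1,1}+p_{2,1},\,p_{1,1}-p_{2,1})$ is uniform on $|d|\le s\le1$ under the flat prior. Hence $E\sigma_1^2=1/2$ and

$$E\sigma_1=\tfrac43\int_0^1\big[(1-d^2)^{3/2}-(d-d^2)^{3/2}\big]\,\mathrm d d=\tfrac{7\pi}{32}.$$

This gives $\gamma_3=512/(49\pi^2)$.

**Table 1.** Worst-case adaptivity gaps at large budgets.

| Class of problems | Worst-case gap | Largest saving |
|---|---|---|
| Assumptions 1–4 | 1.273 | 21.5% |
| Flat prior, $K=2$ | 1.081 | 7.5% |
| Flat prior, $K=3$ | between 1.058 and 1.274 | at most 21.5% |
| Flat prior, $K\to\infty$ | 1.132 | 11.6% |

These figures concern the prior average that the dynamic program optimizes. The experiments of Xiao et al. (2024) use fixed priorities and finite budgets, where the savings may differ.

## 6. Conclusion and future work

In this study, we measured the value of sequential expert allocation in the Dirichlet-multinomial AHP. Under Assumptions 1–4 and at large budgets, a single round with about 27% more experts matches every dynamic policy, however large the hierarchy. Under the flat prior, the worst-case excess is about 8% for two designs and approaches about 13% for many designs.

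Three questions remain open. First, for the flat prior and a fixed $K\ge3$ we have only bracketed $\bar\rho_K$, and we conjecture that it equals $\gamma_K$. Second, our results do not cover Dirichlet parameters below one, or asymmetric priors on three or more designs. Third, we let the budget grow for a fixed hierarchy. A comparison that holds at every budget would be valuable.

## Appendix A: Proof of Proposition 1

For a pair $(i,j)$ and $q\in F_{ij}$, let $y_k=\mathbf 1\{k=i\}-\mathbf 1\{k=j\}$ and $d_l=q_{i,l}-q_{j,l}$. Define $\sigma_l$ by (1) for this pair. Let $\Phi$ be the standard normal distribution function.

**Lower bounds.** Take positive smooth functions $c_l$ on $F_{ij}$, and put $V_{k,l}(q)=c_lq_{k,l}(y_k-d_l)$. The columns of $V$ sum to zero. Along $q+uV(q)$, the difference $g_i-g_j$ equals $uD(q)$, where $D=\sum_l w_lc_l\sigma_l^2>0$.

Restrict $q$ to a compact subset of $F_{ij}$. For small $|u|$, the map $(q,u)\mapsto q+uV(q)$ is injective, and the images for different pairs are disjoint. In these coordinates the prior is $(1+o(1))D(q)\,\mu_{ij}(dq)\,du$ as $u\to0$. The best design is $i$ for $u>0$ and $j$ for $u<0$.

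If the $n$th expert votes for $k$ under criterion $l$, set $\xi_n=c_l(y_k-d_l)$. Under $q$ these are bounded martingale differences with conditional variances $c_l^2\sigma_l^2$. The likelihood ratio of $q+uV$ to $q$ is $\prod_n(1+u\xi_n)$.

Suppose that $N^{-1}\sum_l n_lc_l^2\sigma_l^2$ tends to a deterministic limit $I(q)>0$. By the martingale central limit theorem, the likelihood ratios at $u=\pm t/\sqrt N$ converge jointly in law to $\exp(\pm t\sqrt I Z-t^2I/2)$, where $Z$ is standard normal. The sum of the error probabilities at these two points is at least the expected minimum of the two ratios. Its lower limit is therefore at least $2\Phi(-t\sqrt I)$. Apply Fatou's lemma, integrate over $t>0$, and exhaust $F_{ij}$ by compact sets. This gives

$$\liminf_{N\to\infty}\sqrt N\cdot\text{error}\ \ge\ \sqrt{\tfrac2\pi}\sum_{i<j}\int \frac{D}{\sqrt I}\,d\mu_{ij}. \tag{A.1}$$

For arbitrary policies take $c_l=1/\sigma_l$. Then $I=1$ whatever the allocation, and (A.1) equals $\kappa A$.

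For static policies, pass to a subsequence on which $n_l/N\to x_l\ge0$, and take $c_l=w_l/(x_l+\varepsilon)$. Then $I\le D$, so (A.1) is at least

$$\kappa E_Q\Big(\sum_l \frac{w_l^2\sigma_l^2}{x_l+\varepsilon}\Big)^{1/2}\ge\kappa(1+L\varepsilon)^{-1/2}\inf B.$$

Letting $\varepsilon\to0$ gives the lower bounds for $R_N^s$ and $R_N(\boldsymbol x)$.

**Upper bounds.** Consider a policy that selects by posterior mean and has $n_l\ge\varepsilon N$ on every path. Suppose that $n_l/N\to x_l(q)$ in probability whenever the true priorities converge to a point $q\in F_{ij}$. Its error is at most

$$\sum_{i\ne j}\int\nu(p)\,\mathbf 1\{i\text{ is best}\}\,P_p(\hat g_j\ge\hat g_i)\,dp .$$

In the term $(i,j)$, fix a matrix $V$ with zero column sums that increases $g_i-g_j$ by one. Substitute $p=q+tV/\sqrt N$, with $t>0$ and $q$ in the hyperplane $g_i=g_j$. The integrand vanishes unless $q$ lies in a fixed bounded set.

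Attach an i.i.d. sequence of votes to each criterion. The prior parameters shift each estimate by $O(1/N)$. Hoeffding's maximal inequality thus bounds the integrand by $Ce^{-ct^2}$, with constants $C,c>0$ independent of $N$.

Kolmogorov's inequality allows $n_l$ to be replaced by $\lfloor x_l(q)N\rfloor$ in the central limit theorem. For almost every $q$, the integrand therefore tends to $\nu(q)\mathbf 1_{F_{ij}}(q)\Phi(-t/\tau)$, where $\tau^2=\sum_l w_l^2\sigma_l^2/x_l(q)$. Dominated convergence gives

$$\limsup_{N\to\infty}\sqrt N\cdot\text{error}\ \le\ \sqrt{\tfrac2\pi}\sum_{i<j}\int\tau\,d\mu_{ij}.$$

Constant shares give the two static upper bounds.

For $R_N^*$, first assign $\lceil\varepsilon N\rceil$ experts to each criterion. Divide the remaining experts in proportion to $w_l\hat\sigma_l$, where $\hat\sigma_l$ is computed from the posterior means of the two current leaders. Then $\tau\le(1-L\varepsilon)^{-1/2}\sum_l w_l\sigma_l$, and we let $\varepsilon\to0$. ■

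## Appendix B: Proof of Theorem 2

Fix $\varepsilon\in(0,1)$. Give criterion 1 the weight $\varepsilon$ and the flat prior, and add $n$ *light* criteria of weight $(1-\varepsilon)/n$ each. We consider two cases:

1. The light criteria have flat priors, and $K$ is arbitrary.
2. $K=2$ and $n$ is even. Half of the light criteria have prior $Dir(1,M)$ and half have prior $Dir(M,1)$, where $M\ge1$.

In both cases the light $\sigma_l$ have a common prior law. Let $\sigma$ have this law. Let $A_1\le1$ be the value of $A$ in the flat problem with $K$ designs and one criterion.

**Lemma 1.** *As $n\to\infty$,*

$$E_Q\sigma_1\to A_1,\qquad A\to\varepsilon A_1+(1-\varepsilon)E\sigma,\qquad \liminf\ \inf_{\boldsymbol x}B(\boldsymbol x)\ge(1-\varepsilon)\sqrt{E\sigma^2}.$$

**Proof.** Under the prior, $\boldsymbol r=\sum_{l>1}w_l\boldsymbol p_l$ converges in probability to $\boldsymbol r_0=(1-\varepsilon)\mathbf 1/K$. Let $\psi(\boldsymbol r)$ be the $(K-2)$-dimensional volume of the set of $\boldsymbol p_1$ for which designs 1 and 2 are tied for first place in $\varepsilon\boldsymbol p_1+\boldsymbol r$. For $K=2$, volume means counting measure.

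Under $Q$, the light priorities have density proportional to $\psi(\boldsymbol r)$ with respect to their prior. Given them, $\boldsymbol p_1$ is uniform on the set just described. The function $\psi$ is bounded, and it is continuous and positive at $\boldsymbol r_0$. Hence the laws of large numbers for $\boldsymbol r$, $n^{-1}\sum_{l>1}\sigma_l$ and $n^{-1}\sum_{l>1}\sigma_l^2$ remain valid under $Q$. The law of $\boldsymbol p_1$ converges to its tie law in the one-criterion problem. This proves the first two claims.

The function $B$ is convex, since it averages Euclidean norms of the nonnegative convex functions $w_l\sigma_lx_l^{-1/2}$. It is invariant under a group that permutes the light criteria transitively. In case 2 this group includes exchanging the two halves together with the two designs. We may therefore assume that the light shares are equal, and hence at most $1/n$. Then

$$B(\boldsymbol x)\ge(1-\varepsilon)E_Q\Big(n^{-1}\sum_{l>1}\sigma_l^2\Big)^{1/2},$$

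which proves the last claim. ■

Let $n\to\infty$ and then $\varepsilon\to0$. Over each of the two families,

$$\sup\rho^*\ge E\sigma^2/(E\sigma)^2. \tag{B.1}$$

In case 2, $\sigma^2=4p(1-p)$ with $p\sim Beta(1,M)$. As $M\to\infty$, the variable $M\sigma^2/4$ converges in law to a standard exponential variable, and its mean tends to one. The right side of (B.1) thus tends to $\Gamma(3/2)^{-2}=4/\pi$. Theorem 1 gives the opposite inequality. ■

## Appendix C: Proof of Theorem 3

Inequality (B.1) gives $\bar\rho_K\ge\gamma_K$. Under the flat prior, $E\sigma_1^2=2/(K+1)$. For $K=2$ we have $E\sigma_1=\pi/4$, so $\gamma_2=32/(3\pi^2)$. As $K\to\infty$, the variable $K\sigma_1^2$ converges in law to a sum of two independent standard exponentials. Hence $\sqrt K E\sigma_1\to c_0$ and $\gamma_K\to2/c_0^2=32/(9\pi)$. It remains to prove the matching upper bounds.

### C.1. Two designs

Here $\sigma_l^2=1-d_l^2$, where $d_l=p_{1,l}-p_{2,l}$. Under $Q$, the law of $d_l$ is symmetric and log-concave. It is therefore a mixture of uniform laws on intervals $[-r,r]$ with $0\le r\le1$. For each such law,

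$$E\sigma_l\ge\frac\pi8+\frac{3\pi}{16}E\sigma_l^2 .$$

Indeed, the left side is concave in $r^2$ and the right side is affine in $r^2$. The inequality reads $1\ge5\pi/16$ at $r=0$ and is an equality at $r=1$.

Average over the mixtures and then over $l$. With $v=\sum_l w_lE_Q\sigma_l^2$, we obtain

$$A\ge\frac\pi8+\frac{3\pi}{16}v\ge\Big(\frac{3\pi^2}{32}v\Big)^{1/2}.$$

Both numerators in (3) are at most $v$. Therefore

$$\max\{\rho(\boldsymbol x^\circ),\rho(\boldsymbol w)\}\le 32/(3\pi^2). \tag{C.1}$$

### C.2. Many designs

From now on, $K$ is large, $C$ denotes an absolute constant, and every $o(1)$ is uniform in $L$, $\boldsymbol w$ and $l$.

Let $X_{k,l}$ be independent standard exponential variables, and let $G_k=\sum_l w_lX_{k,l}$. Write $h$ and $H$ for the density and distribution function of $G_k$. Since $h$ is log-concave, the hazard rate $\theta=h/(1-H)$ is nondecreasing and $h/H$ is nonincreasing.

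Let $\tilde E$ denote expectation conditional on $G_1=G_2>\max_{k\ge3}G_k$. Under this conditioning, the common value $T$ has density proportional to $h^2H^{K-2}$. Given $T$, rows 1 and 2 are independent, and each has the law of a row whose score is $T$. Put $S_l=X_{1,l}+X_{2,l}$.

**Lemma 2.** $K E_Q\sigma_l^2=(1+o(1))\tilde ES_l$ *and* $\sqrt K E_Q\sigma_l=(1+o(1))\tilde E\sqrt{S_l}$.

**Proof.** *Step 1: the two models have the same leaders.* Realize the flat prior as $p_{k,l}=X_{k,l}/(K\bar X_l)$, where $\bar X_l=K^{-1}\sum_kX_{k,l}$. The variable $\bar X_l$ is independent of $\boldsymbol p_l$. Up to a term that does not depend on $k$, the difference $G_k-Kg_k$ equals

$$e_k=\sum_l w_l(\bar X_l-1)(Kp_{k,l}-1).$$

Let $s=\|\boldsymbol w\|_2$ and $\eta=sK^{-1/3}$. The Marcinkiewicz–Zygmund inequality gives $Ee_k^8\le Cs^8K^{-4}$ and $E(G_k-1)^8\le Cs^8$. Hence, with probability $1-o(1)$,

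$$\max_k|e_k|\le\eta,\qquad \max_kG_k\le1+sK^{1/6}.$$

Put $z=1+2sK^{1/6}$ and $\lambda=\theta(z)/2$. Monotonicity of $\theta$ gives $Ee^{\lambda(G_1-z)}\le2$. On the other hand,

$$\ln Ee^{\lambda(G_1-1)}=\sum_l\big[-\ln(1-\lambda w_l)-\lambda w_l\big]\ge\lambda^2s^2/2.$$

Thus $\lambda^2s^2/2\le\ln2+2\lambda sK^{1/6}$, and so $\theta(z)\le CK^{1/6}/s$.

For $j=1,2$, condition on the $(j+1)$st largest score, and suppose that it is at most $1+sK^{1/6}$. The probability that a larger score lies within $4\eta$ of it is at most $4j\eta\,\theta(z)=o(1)$. Hence both top spacings of $(G_k)$ exceed $4\eta$ with probability $1-o(1)$.

Let $\Delta$ and $\Delta'$ be the gaps between the two largest values of $(G_k)$ and of $(Kg_k)$. We have shown that, with probability $1-o(1)$, the two leaders are the same in both models, $|\Delta-\Delta'|\le2\eta$ and $\Delta>4\eta$.

*Step 2: near ties approximate exact ties.* Let $\Sigma$ be the sum of $X_{k,l}$ over the two leaders of $(G_k)$. Let $\Sigma'$ be the sum of $Kp_{k,l}$ over the two leaders of $(g_k)$. We claim that the law of $\Sigma$ given $\Delta\le t$ is within $\beta=P(\Delta\le t)$, in total variation, of the tie law of $S_l$.

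By symmetry, we may condition on the leaders being designs 1 and 2. This event is convex. The pair $(S_l,G_1-G_2)$ therefore has a log-concave conditional density $\varphi(a,\delta)$. This density is even in $\delta$, and hence nonincreasing in $|\delta|$. The tie density is $\varphi(a,0)/\varphi_0$, where $\varphi_0=\int\varphi(a,0)\,da$.

The density of $\Delta$ is nonincreasing and log-concave, with initial value $2\varphi_0$. Its hazard rate is thus at least $2\varphi_0$, and $1-\beta\le e^{-2t\varphi_0}$. The density of $\Sigma$ given $\Delta\le t$ is at most the tie density multiplied by

$$\frac{2t\varphi_0}{\beta}\le\frac{-\ln(1-\beta)}{\beta}\le\frac1{1-\beta}.$$

This proves the claim. The same argument applies to $\Sigma'$, $\Delta'$ and the $Q$-law of $K(p_{1,l}+p_{2,l})$.

*Step 3: coupling.* Fix $\beta\in(0,1)$, and choose $t$ with $P(\Delta\le t)=\beta$. Since the density of $\Delta$ is nonincreasing,

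$$P(|\Delta-t|\le2\eta)\le P(\Delta\le4\eta)=o(1).$$

The events $\{\Delta\le t\}$ and $\{\Delta'\le t\}$ therefore differ by probability $o(1)$. When the leaders agree, $\Sigma'/\Sigma=1/\bar X_l$, which tends to one in probability. Also $\Sigma'/K\le2\max_kp_{k,l}$, which tends to zero in probability.

With $a=p_{1,l}+p_{2,l}$, equation (1) gives $a(1-a)\le\sigma_l^2\le a$. By Step 2, the two tie laws can thus be coupled so that $K\sigma_l^2/S_l=1+o(1)$ outside an event of probability $2\beta+o(1)$. Since $\beta$ is arbitrary, there are couplings under which this ratio tends to one in probability.

Both variables have log-concave survival functions. After division by $\tilde ES_l$ they are tight, and hence have uniformly exponential tails. After this normalization, their means differ by $o(1)$, and so do the means of their square roots. By Proposition 2, the latter are bounded away from zero. The lemma follows. ■

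**Lemma 3.** *Let $U=1-H(T)$. Then:*

*(a)* $\tilde E|\ln(KU)|\le3$.

*(b)* $\tilde E\sqrt{S_l}\ge c_0(1-2/\sqrt K)$ *and* $\tilde E(S_l-2\ln K)_+\le8$.

*(c)* $\sum_l w_l\sqrt{\tilde ES_l}\le(1+o(1))\,\dfrac{\sqrt2}{c_0}\sum_l w_l\tilde E\sqrt{S_l}$.

**Proof.** (a) The density of $U$ at $u=1-H(t)$ is proportional to $h(t)(1-u)^{K-2}$. As functions of $u$, the ratio $h(t)/u$ is nonincreasing and $h(t)/(1-u)$ is nondecreasing. Hence $U$ lies stochastically between $Beta(1,K)$ and $Beta(2,K-1)$. It follows that $\tilde EU\le2/K$ and that $U\le u$ has probability at most $Ku$. The positive and negative parts of $\ln(KU)$ therefore have means at most 2 and 1.

(b) We use the theorem of Efron (1965). It states that, for independent variables with log-concave densities, the conditional mean of a coordinatewise nondecreasing function given their sum is nondecreasing in the sum. In particular, $m_l(t)=E[X_{1,l}\mid G_1=t]$ is nondecreasing. With $u=1-H(t)$, Efron's theorem and the Cauchy–Schwarz inequality give

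$$m_l(t)\ge E[X_{1,l}\mid G_1\le t]\ge1-\sqrt{2u}, \tag{C.2}$$

$$P(X_{1,l}>y\mid G_1=t)\le P(X_{1,l}>y\mid G_1\ge t)\le e^{-y}/u. \tag{C.3}$$

Given $T$, the variables $X_{1,l}$ and $X_{2,l}$ are independent and have a common log-concave law with mean $m_l(T)$. Proposition 2 gives

$$\tilde E\sqrt{S_l}\ge c_0\,\tilde E\sqrt{m_l(T)}. \tag{C.4}$$

The first claim follows from (C.2), (C.4) and $\tilde EU\le2/K$. By (C.3), the conditional mean of $(X_{1,l}-\ln K)_+$ given $T$ is at most $1+|\ln(KU)|$. The second claim now follows from (a).

(c) Define $t_0$ by $1-H(t_0)=1/K$. The function $-\ln(1-H)$ is convex and vanishes at zero, so

$$|T-t_0|\le t_0\,|\ln(KU)|/\ln K.$$

Every $m_l$ is nondecreasing, and $\sum_l w_lm_l(t)=t$. Therefore

$$\sum_l w_l\,\tilde E|m_l(T)-m_l(t_0)|=\tilde E|T-t_0|\le 3t_0/\ln K. \tag{C.5}$$

By (C.2) and (C.3), $1/2\le m_l(t_0)\le1+\ln K$. Hence

$$W:=\sum_l w_l\sqrt{m_l(t_0)}\ge t_0/\sqrt{1+\ln K}.$$

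Apply $|\sqrt a-\sqrt b|\le|a-b|/\sqrt b$ together with (C.5). Both $\sum_l w_l\sqrt{\tilde Em_l(T)}$ and $\sum_l w_l\tilde E\sqrt{m_l(T)}$ are then within $Ct_0/\ln K=o(W)$ of $W$. Since $\tilde ES_l=2\tilde Em_l(T)$, inequality (C.4) proves (c). ■

By (3), Lemma 2 and Lemma 3(c),

$$\rho(\boldsymbol x^\circ)\le(1+o(1))\,\frac{2}{c_0^2}=\frac{32}{9\pi}+o(1),$$

uniformly in $L$ and $\boldsymbol w$. This completes the proof of Theorem 3. ■

## Appendix D: Proof of Theorem 4

The case $K=2$ follows from (C.1) and $\bar\rho_2^{PTW}\ge\bar\rho_2$. For large $K$, put $b=\sqrt{2\ln K}$. We must show that $\bar\rho_K^{PTW}\sim b/(4c_0)$.

**Upper bound.** Let $a_l=\tilde E\sqrt{S_l}$ and $c=c_0(1-2/\sqrt K)$, so that $a_l\ge c$ by Lemma 3(b). Proposition 2 gives $\tilde ES_l\le(4/\pi)a_l^2$. Since $S_l\le b\sqrt{S_l}+(S_l-b^2)_+$, Lemma 3(b) also gives $\tilde ES_l\le ba_l+8$.

Use the first bound when $a_l\le\sqrt b$ and the second otherwise. In both cases,

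$$\tilde ES_l\le b(a_l-c)+C\sqrt b\,a_l .$$

With $a=\sum_l w_la_l\ge c$, it follows that

$$\frac{\sum_l w_l\tilde ES_l}{a^2}\le\frac{b(a-c)}{a^2}+\frac{C\sqrt b}{a}\le\frac b{4c}+C\sqrt b .$$

By (3) and Lemma 2, $\bar\rho_K^{PTW}\le(1+o(1))\,b/(4c_0)$.

**Lower bound.** Use case 1 of Appendix B. Since $B(\boldsymbol w)\ge\sqrt\varepsilon\,E_Q\sigma_1$, Lemma 1 gives

$$\bar\rho_K^{PTW}\ge\frac{\varepsilon A_1^2}{\big(\varepsilon A_1+(1-\varepsilon)E\sigma\big)^2}.$$

With one criterion, $S_1=2T=2\ln(1/U)$. Lemmas 2 and 3(a) therefore give $\sqrt KA_1\sim b$. We also have $\sqrt KE\sigma\to c_0$. Choosing $\varepsilon=c_0/b$ makes the right side asymptotic to $b/(4c_0)=\sqrt{2\ln K/(9\pi)}$. ■

## References

Adusumilli, K. (2022). Neyman allocation is minimax optimal for best arm identification with two arms. arXiv:2204.05527.

Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

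Azriel, D., Mandel, M., & Rinott, Y. (2012). Optimal allocation to maximize the power of two-sample tests for binary response. *Biometrika, 99*(1), 101–113.

Barlow, R. E., & Proschan, F. (1975). *Statistical theory of reliability and life testing*. Holt, Rinehart and Winston.

Berwald, L. (1947). Verallgemeinerung eines Mittelwertsatzes von J. Favard für positive konkave Funktionen. *Acta Mathematica, 79*, 17–37.

Borell, C. (1973). Complements of Lyapunov's inequality. *Mathematische Annalen, 205*, 323–331.

Efron, B. (1965). Increasing properties of Pólya frequency functions. *Annals of Mathematical Statistics, 36*(1), 272–279.

Ericson, W. A. (1965). Optimum stratified sampling using prior information. *Journal of the American Statistical Association, 60*, 750–771.

Étoré, P., & Jourdain, B. (2010). Adaptive optimal allocation in stratified sampling methods. *Methodology and Computing in Applied Probability, 12*, 335–360.

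Hardwick, J. P., & Stout, Q. F. (1996). Optimal allocation for estimating the mean of a bivariate polynomial. *Sequential Analysis, 15*, 71–90.

Huang, E., Zhang, S., Lee, L. H., Chew, E. P., & Chen, C. (2015). Improving analytic hierarchy process expert allocation using optimal computing budget allocation. *IEEE Transactions on Systems, Man, and Cybernetics: Systems, 46*(8), 1140–1147.

Imbens, G., Qin, C., & Wager, S. (2025). Admissibility of completely randomized trials: A large-deviation approach. arXiv:2506.05329.

Komiyama, J., Ariu, K., Kato, M., & Qin, C. (2021). Rate-optimal Bayesian simple regret in best arm identification. arXiv:2111.09885.

Neyman, J. (1934). On the two different aspects of the representative method. *Journal of the Royal Statistical Society, 97*(4), 558–625.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum, 34*, 335–343.

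Saaty, T. L. (1980). *The analytic hierarchy process*. McGraw-Hill.

Wang, P.-A., Ariu, K., & Proutiere, A. (2024). On universally optimal algorithms for A/B testing. In *Proceedings of the 41st International Conference on Machine Learning*.

Xiao, H., Zeng, S., Peng, Y., & Kou, G. (2024). A simulation optimization approach for weight valuation in analytic hierarchy process. *European Journal of Operational Research*. doi:10.1016/j.ejor.2024.10.018.

Zhao, J. (2023). Adaptive Neyman allocation. arXiv:2309.08808.
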